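\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2.}\ }

\title{A Subspace Detour Can Be Harder Than Gromov-Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace detour couples the projections of two measures and then lifts this coupling to the whole space. For the Gromov-Wasserstein problem, \citet{bonet} proposed a lift computed fibre by fibre and stated that it is optimal. We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule is optimal, even when one measure is a rotated copy of the other and the projected problem is solved by sorting. In each fixed dimension at least three, we locate the threshold in terms of the number of atoms that may share a projection. With two atoms per fibre in one measure and three in the other, optimal lifting is NP-hard and takes time $2^{\Theta(N)}$ for $N$ weighted atoms under the Exponential Time Hypothesis. With two in both, it can be done in time $N^{O(\log N)}$. Without a bound on the fibres, it is already NP-hard in the plane.
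\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) problem \citep{memoli} matches two distributions through their internal geometry. Its objective is quadratic in the coupling, and it is NP-hard for general finite metric spaces \citep{breitung,soh}. For Euclidean data of small dimension, there are global solvers \citep{ryner} and an additive approximation scheme \citep{soubrier}, which solve many linear transport problems. This cost motivates methods that first project the data on a line.

One such method is the subspace detour of \citet{muzellec}. It fixes an optimal plan between the projections and extends it to the original measures. For the Wasserstein cost and a one-to-one projected plan, the best extension is the Monge-Knothe plan, which solves a separate problem in each fibre. \citet{bonet} carried this construction over to GW, and their Proposition~1 asserts that the Monge-Knothe plan is still the best extension, for arbitrary measures. Lifting would then be easy whenever the fibres are small. Small fibres arise from ties in the projection, or from the quantization discussed in that paper.

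In this work, we ask how much of this conclusion can be true. A small example shows that the Monge-Knothe plan can be suboptimal by an arbitrary factor. Our main contribution is that it has no efficient exact replacement: optimal lifting is NP-hard in $\R^3$ with at most three atoms per fibre, and in $\R^2$ with unrestricted fibres. The two measures in our instances are isometric. The GW problem itself is thus trivial, and all the difficulty is created by the detour. We then give algorithms showing that the fibre sizes in the lower bound are the smallest possible. To our knowledge, the complexity of the lifting step has not been studied before.

\section{Background}

In this section, we recall the two Euclidean GW costs and the lifting problem, and we fix our model of computation.

\subsection{Gromov-Wasserstein}

Let $\mu\in\mathcal P(\R^p)$ and $\nu\in\mathcal P(\R^q)$ have $N$ atoms in total, and let $\Pi(\mu,\nu)$ be their set of couplings. Then $GW(\mu,\nu)$ is the minimum over $\Pi(\mu,\nu)$ of
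\[
\cE(\gamma)=\iint L(x,x',y,y')\dd\gamma(x,y)\dd\gamma(x',y').
\]
We use the two losses considered by \citet{bonet},
\[
L_{\rm ip}=\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2,
\qquad
L_{\rm sq}=\big(\|x-x'\|^2-\|y-y'\|^2\big)^2 .
\]

\paragraph{Concavity}
Let $M(\gamma)=\int xy^T\dd\gamma$. In the expansion of either loss, the only term involving all four points is a multiple of $\langle x,x'\rangle\langle y,y'\rangle$. In every other term, one copy of $\gamma$ acts through a marginal. This gives the classical formula \citep{vayer,ryner}
\begin{equation}\label{eq:concave}
\cE(\gamma)=A(\gamma)-\kappa\|M(\gamma)\|_F^2\qquad\text{on }\Pi(\mu,\nu),
\end{equation}
where $A$ is affine, $\kappa=2$ for $L_{\rm ip}$ and $\kappa=8$ for $L_{\rm sq}$. On any polytope of couplings, $\cE$ is therefore minimized at a vertex. For $\theta\in\R^{pq+1}$, let
\[
\cE_\theta(\gamma)=\big\langle\theta,(A(\gamma),M(\gamma))\big\rangle .
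\]
If $\gamma^\circ$ minimizes $\cE$ on the polytope and $\theta=(1,-2\kappa M(\gamma^\circ))$, then
\begin{equation}\label{eq:tangent}
\cE(\gamma)-\cE(\gamma^\circ)\le \cE_\theta(\gamma)-\cE_\theta(\gamma^\circ).
\end{equation}
For this $\theta$, every minimizer of $\cE_\theta$ also minimizes $\cE$.

\subsection{Subspace detours and lifts}

Throughout, $E$ and $F$ are the first coordinate axes, and we write $x=(x_1,\bar x)$. A \emph{fibre} of a measure is the set of its atoms with a given first coordinate. Let $\gamma^*$ couple the projected measures $\mu_E$ and $\nu_F$. A \emph{lift} of $\gamma^*$ is a plan $\gamma\in\Pi(\mu,\nu)$ with $(\pi^E,\pi^F)_\#\gamma=\gamma^*$. When $\gamma^*$ is GW-optimal, the lifts are the $(E,F)$-optimal plans of \citet{bonet}, and their least cost is denoted $GW_{E,F}(\mu,\nu)$. The Monge-Knothe plan $\pi_{\rm MK}$ is the lift that places, above each atom of $\gamma^*$, a GW-optimal plan between the two conditional measures.

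A plan on $\R\times\R$ is \emph{increasing} if its support contains no $(x,y),(x',y')$ with $x<x'$ and $y>y'$. Two measures have exactly one increasing plan, found by sorting. The same holds for decreasing plans, and we call both \emph{monotone}. For $L_{\rm ip}$, the projected problem maximizes $|\int xy\dd\gamma|$, so one of these two plans is optimal \citep{vayer}. This can fail for $L_{\rm sq}$ \citep{beinert}.

\begin{definition}
The problem $\textsc{Lift}(r,r')$ is to find a lift of least cost of a given monotone plan, when the fibres of $\mu$ have at most $r$ atoms and those of $\nu$ have at most $r'$.
\end{definition}

\subsection{Complexity}

Atoms and weights are rational numbers written in binary, and running times omit a factor polynomial in the input length. The problem \textsc{Partition} asks, for integers $a_1,\dots,a_n\ge0$, whether $\sum_i\varepsilon_ia_i=0$ for some signs $\varepsilon_i=\pm1$. It is NP-complete \citep{karp}. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(n)}$. This follows from the sparsification lemma \citep{ipz} and the usual reduction from 3-SAT, which produces a linear number of integers.

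\section{The complexity of lifting}

In this section, we first explain why the fibres cannot be treated separately. We then state the lower bounds, the algorithms which complement them, and a consequence for degenerate costs.

\subsection{Motivations}

Take $L_{\rm ip}$ and $\epsilon>0$. Let $\mu$ be uniform on the four points $(1,\epsilon\pm1)$, $(2,\epsilon\pm1)$, and let $\nu$ be uniform on $(1,\epsilon\pm1)$, $(2,-\epsilon\pm1)$. The unique optimal projected plan is the identity. In each fibre, $\pi_{\rm MK}$ maximizes the absolute value of the conditional mean of $x_2y_2$. This mean ranges over $[\epsilon^2-1,\epsilon^2+1]$ in the first fibre and over $[-\epsilon^2-1,-\epsilon^2+1]$ in the second. So $\pi_{\rm MK}$ is increasing in the first fibre and decreasing in the second. Hence $M_{22}(\pi_{\rm MK})=0$, and $\cE(\pi_{\rm MK})\to2$ as $\epsilon\to0$. The lift which is increasing in both fibres moves each point by at most $2\epsilon$, and costs $O(\epsilon^2)$.

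Thus Proposition~1 of \citet{bonet} does not hold. Its proof uses optimality within one fibre to bound the interaction between two different fibres. In this example, it would be enough to orient all the fibres in the same way, and one could hope for a general correction of this kind. Our main theorem rules it out.

\subsection{Lower bounds}

\begin{theorem}\label{th:hard}
For either loss, deciding whether $GW_{E,F}(\mu,\nu)$ is at most a given rational number is NP-hard in each of the following settings.
\begin{enumerate}
\item The measures lie in $\R^3$, the fibres of $\mu$ have at most two atoms, and those of $\nu$ have at most three. In this setting, ETH excludes time $2^{o(N)}$.
\item The measures lie in $\R^2$.
\end{enumerate}
Both statements hold for instances in which $\nu$ is the image of $\mu$ by a quarter turn, so that $GW(\mu,\nu)=0$, and the increasing plan is the unique GW-optimal plan between the projections.
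\end{theorem}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

In the first setting, every problem solved by $\pi_{\rm MK}$ has size at most $2\times3$. In the second, for $L_{\rm ip}$, every such problem is solved by sorting.

The hardness comes from the splitting of mass. An increasing plan may share each fibre between two neighbouring fibres of the other measure, and a lift must decide which atoms go to which side. These decisions form a chain, in which we embed a variant of the network of \citet{zadeh}. Its flows describe a cube in the style of \citet{klee}, whose $2^n$ vertices project onto a parabola (see \citet{gartner} for large shadows of such cubes). The concave term in \eqref{eq:concave} then tests whether two such projections have a common point on the parabola. Encoding \textsc{Partition} with two networks of this type is an idea of \citet{disser}, who used it to study the simplex method. That one concave direction can cause NP-hardness on a general polytope is due to \citet{pardalos}.

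\subsection{Algorithms below the threshold}

We now fix $p$ and $q$. Lifting is easy when the decisions in different fibres do not form a chain.

\begin{proposition}\label{prop:poly}
For either loss and fixed $r$, $\textsc{Lift}(1,r)$ is solvable in polynomial time. So is $\textsc{Lift}(r,r)$ when the projected plan is one-to-one.
\end{proposition}

With two atoms per fibre, the chain can be long. However, it obeys a maximum principle, which keeps the number of relevant lifts small.

\begin{theorem}\label{th:qp}
For either loss, $\textsc{Lift}(2,2)$ is solvable exactly in time $N^{O(pq\log N)}$.
\end{theorem}

Both results are proved in Appendix~\ref{app:algo}. For fixed $r$ and $r'$, only $O(N)$ pairs of atoms can be charged by a lift, so the vertices of the polytope of lifts can be listed in time $2^{O(N)}$. Padding the instances of Theorem~\ref{th:hard} with zero coordinates, we get the following classification for all fixed $p,q\ge3$ and $r\le r'$.

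\begin{center}
\begin{tabular}{ll}
\hline
Fibre sizes & Complexity of $\textsc{Lift}(r,r')$\\
\hline
$r=1$ & polynomial\\
$r=r'=2$ & at most $N^{O(\log N)}$\\
$r\ge2$ and $r'\ge3$ & NP-hard, and $2^{\Theta(N)}$ under ETH\\
\hline
\end{tabular}
\end{center}

\subsection{The path to the triangular coupling}

\citet{carlier} connect the Knothe-Rosenblatt and Brenier couplings through the costs $c_t=(x_1-y_1)^2+t(x_2-y_2)^2$. \citet{bonet} introduce a quadratic analogue, the Hadamard-Wasserstein problem $\mathcal{HW}_t$, whose loss in the plane is $(x_1x_1'-y_1y_1')^2+t(x_2x_2'-y_2y_2')^2$. Our planar construction also shows that neither path can be followed exactly in polynomially many steps.

\begin{proposition}\label{prop:path}
For every $n$, there are two measures on $\R^2$ with $O(n^2)$ atoms, and $2^n$ values of $t\in(0,1)$, such that no plan is optimal at two of these values. This holds both for $c_t$ and for $\mathcal{HW}_t$.
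\end{proposition}

\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\section{Discussion}

We showed that prescribing the projection of a plan can turn a trivial GW problem into an NP-hard one. Under ETH, the smallest fibre sizes for which this happens in fixed dimension are two and three.

The lower bounds concern exact computation with binary weights, and their gap is exponentially small relative to the scale of the data. Some such restriction is necessary. Indeed, $\cE(\gamma)$ is the minimum over matrices $B$ of $A(\gamma)-2\kappa\langle B,M(\gamma)\rangle+\kappa\|B\|_F^2$. For data in the unit ball of a fixed dimension, solving one linear program for each $B$ in a grid thus gives additive error $\epsilon$ in time polynomial in $N$ and $1/\epsilon$. Theorem~\ref{th:hard} shows that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless $\mathrm P=\mathrm{NP}$. We make no hardness claim for uniform weights.

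We leave open whether $\textsc{Lift}(2,2)$ is polynomial, and whether the planar problem stays hard with bounded fibres.

\appendix

\section{Lower bounds}\label{app:hard}

Fix an instance $a_1,\dots,a_n$ of \textsc{Partition}. We write $2^{\rm poly}$ for a bound of the form $2^{h}$, where $h$ is a fixed polynomial in the length of this instance.

\subsection{A flow problem with one concave term}

Let
\[
K=1+\sum_ia_i,\qquad b_i=2(2^iK+a_i),\qquad b_i'=2^{i+1}K,\qquad U=\sum_ib_i .
\]
Note that $b_i\ge\sum_{j<i}b_j$, and likewise for $b'$. The first half of the network has vertices $s_i,t_i$ for $0\le i\le n$. For $1\le i\le n$, it has four arcs of \emph{level} $i$,
\[
t_{i-1}\to s_i,\qquad t_{i-1}\to t_i,\qquad s_i\to s_{i-1},\qquad t_i\to s_{i-1}.
\]
The flow on each of them is a real number at least $-b_i/2$. The second half is a primed copy, built with $b'$. Two \emph{bridges} $s_n'\to s_n$ and $t_n\to t_n'$ carry unrestricted flows. Let $\cC$ be the set of flows $f$ that satisfy these bounds and are conserved at every vertex. Both bridges carry the same flow, which we denote $v=v(f)$.

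\begin{lemma}\label{lem:flow}
Every $f\in\cC$ satisfies $|f_e|\le U$ on all arcs. There is an explicit affine function $\ell$ such that $\Phi=\ell-2v^2$ is nonnegative on $\cC$ and has the following properties.
\begin{enumerate}
\item If $\sum_i\varepsilon_ia_i=0$, then some $f\in\cC$ has $\Phi(f)=0$ and $v(f)=\sum_i\varepsilon_ib_i$.
\item If there are no such signs, then $\Phi\ge1$ on $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_n=v$. For $i<n$, let $w_i$ be the total flow on the two arcs of level $i+1$ entering $s_i$. Then $w_0=0$. Conservation on the set $\{s_j,t_j:j\le i\}$ shows that the arcs leaving this set, which all start at $t_i$, also carry $w_i$ in total. Conservation at $s_i$ and $t_i$ now gives
\begin{align*}
w_{i-1}+w_i&=f(s_i\to s_{i-1})+f(t_{i-1}\to t_i),\\
w_{i-1}-w_i&=f(t_i\to s_{i-1})+f(t_{i-1}\to s_i).
\end{align*}
Hence
\begin{equation}\label{eq:cube}
|w_i|\le b_i+w_{i-1}\qquad(1\le i\le n).
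\end{equation}
The same holds in the primed half, with $w_n'=-v$. Conversely, any such sequences $w,w'$ come from an element of $\cC$, obtained by splitting each of the two sums above equally between its arcs. By \eqref{eq:cube}, $|w_i|\le b_1+\dots+b_i$. An arc of level $i$ carries at most $w_{i-1}+b_i/2$. Since $b_i'\le b_i$, the bound $U$ follows.

Define
\[
\Phi=\sum_{i=1}^n\big[(b_i+w_{i-1})^2-w_i^2\big]+\sum_{i=1}^n\big[(b_i'+w_{i-1}')^2-(w_i')^2\big].
\]
Every bracket is nonnegative by \eqref{eq:cube}, and the quadratic terms telescope to $-2v^2$.

Suppose that $\sum\varepsilon_ia_i=0$. Put $\sigma_i=\sum_{j\le i}\varepsilon_jb_j$ and $w_i=\varepsilon_{i+1}\sigma_i$, with $\varepsilon_{n+1}=1$. Then $b_i+w_{i-1}=\varepsilon_i\sigma_i=|w_i|$, because $b_i\ge\sum_{j<i}b_j$. Define $w'$ in the same way from $b'$ and the signs $-\varepsilon_1,\dots,-\varepsilon_n$. Then $w_n'=-w_n$, which proves the first claim.

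Conversely, $\Phi=0$ forces $w_i=\pm(b_i+w_{i-1})$ for all $i$. So $v=\sum\varepsilon_ib_i$ for some signs, and likewise $-v=\sum\varepsilon_i'b_i'$. Adding these equations shows that $K$ divides $\sum\varepsilon_ia_i$, which must then be zero. Finally, $\Phi$ is concave, and the vertices of $\cC$ are integral because the bounds are integers. Thus $\min_\cC\Phi$ is an integer, and the second claim follows.
\end{proof}

\subsection{Flows as lifts}

In this part, the masses are integers and are not normalized. For a plan between \emph{sources} $X$ and \emph{targets} $Y$, let
\[
G(\gamma)=\sum_{x,y}\langle\bar x,\bar y\rangle\,\gamma(x,y).
\]

\begin{lemma}\label{lem:layout}
Let $d\in\{2,3\}$ and let $T\ge1$ be an integer. One can construct in polynomial time sets $X,Y\subset\Z^d$, with positive integer masses independent of $T$, and an affine map $f\mapsto\gamma^f$ from $\cC$ to the polytope $P$ of lifts of their increasing plan, with the following properties.
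\begin{enumerate}
\item[(a)] The maximizers of $G$ on $P$ are exactly the plans $\gamma^f$.
\item[(b)] For any rational linear form in $f$, one can compute in polynomial time vectors $p_y\in\mathbb Q^{d-1}$ such that $\sum_{x,y}\langle\bar x,p_y\rangle\gamma^f(x,y)$ equals this form on $\cC$, up to an additive constant.
\item[(c)] $\|M(\gamma^f)-M(\gamma^0)-T^2vJ\|_F\le 2^{\rm poly}\,T$ on $\cC$, where $J$ is a nonzero integer matrix independent of $T$ and $f$.
\end{enumerate}
For $d=3$, there are $O(n)$ points, with at most two per fibre in $X$ and three in $Y$. For $d=2$, there are $O(n^2)$ points.
\end{lemma}

\begin{proof}
\proofpart{1}{the common scheme}
The sources are the vertices of the network, after subdividing its arcs when $d=2$. Subdivision does not change $\cC$. Each arc $e=(x_e\to x_e')$ receives a target $y_e$. Different arcs receive different targets, except that two arcs with the same head may share one. Let $-l_e$ be the lower bound on $e$, with the redundant value $l_e=U$ on the bridges. Set
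\begin{equation}\label{eq:plan}
\gamma^f=\sum_e\Big[(l_e+f_e)\,\delta_{(x_e,y_e)}+(U-f_e)\,\delta_{(x_e',y_e)}\Big].
\end{equation}
This measure is nonnegative for $f\in\cC$. By conservation, its marginals do not depend on $f$, and we take them as the masses.

Call a pair \emph{tight} if $\gamma^0$ charges it. Every plan $\gamma$ with these marginals that is supported on tight pairs has the form \eqref{eq:plan}. Indeed, put $f_e=\gamma(x_e,y_e)-l_e\ge-l_e$. The target marginals determine the other entries, and the source marginals then say that $f$ is conserved.

In both constructions below, source and target fibres alternate along the first axis, and tight pairs join neighbouring fibres. Each $\gamma^f$ therefore projects to the increasing plan. We will also use the identities
\begin{align}
\sum_{x,y}\langle\bar x,p_y\rangle(\gamma^f-\gamma^0)(x,y)&=\sum_ef_e\langle\bar x_e-\bar x_e',p_{y_e}\rangle,\label{eq:control}\\
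M(\gamma^f)-M(\gamma^0)&=\sum_ef_e\,(x_e-x_e')\,y_e^T.\label{eq:moment}
\end{align}

\proofpart{2}{dimension three}
Let $u_0,u_1,\dots$ alternate between the two canonical vectors of $\R^2$. Put $o_0=0$, $o_i=o_{i-1}+u_{i-1}$ and $\xi_i=-T-2(n-i)$. The sources ($0\le i\le n$) and targets ($1\le i\le n$) of the first half are
\begin{gather*}
s_i=(\xi_i,\ o_i+2u_i),\qquad t_i=(\xi_i,\ o_i-2u_i),\\
y_i^0=(\xi_i-1,\ u_{i-1}),\qquad y_i^\pm=(\xi_i-1,\ -u_{i-1}\pm u_i).
\end{gather*}
We assign $y_i^+$ to $t_{i-1}\to s_i$, $y_i^-$ to $t_{i-1}\to t_i$, and $y_i^0$ to the two arcs of level $i$ entering $s_{i-1}$. The primed half is obtained by changing the sign of the first coordinate. The bridge $s_n'\to s_n$ receives $(0,Tu_n)$, and the bridge $t_n\to t_n'$ receives $(0,-Tu_n)$.

A lift can serve a target only from the two neighbouring source fibres. Give the pair $(x,y)$ the score $\langle\bar x,\bar y\rangle+i(x)$, where $i(x)$ is the index of the source. The total score differs from $G$ by a constant. After subtracting $\langle o_{i-1},\bar y\rangle+i-1$, the scores at level $i$ are
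\[
\begin{array}{c|rrrr}
&s_{i-1}&t_{i-1}&s_i&t_i\\\hline
y_i^0&2&-2&2&2\\
y_i^+&-2&2&2&-2\\
y_i^-&-2&2&-2&2
\end{array}
\]
The best sources for $(0,Tu_n)$ are $s_n,s_n'$, and those for $(0,-Tu_n)$ are $t_n,t_n'$. For every target, the pairs of highest score are thus exactly the tight ones. This proves (a).

The vectors $\bar t_{i-1}-\bar s_i$ and $\bar t_{i-1}-\bar t_i$ are nonzero. The vectors $\bar s_i-\bar s_{i-1}$ and $\bar t_i-\bar s_{i-1}$ equal $-u_{i-1}\pm2u_i$ and are linearly independent. In \eqref{eq:control}, we can therefore give any coefficient to each arc other than the bridges. Since $v=f(s_n\to s_{n-1})-f(t_{n-1}\to s_n)$, this proves (b).

In \eqref{eq:moment}, the bridges contribute $4T^2v\,e_1(0,u_n)^T$, where $e_1$ is the first canonical vector. For all other arcs, $x_e-x_e'$ does not depend on $T$. This proves (c).

\proofpart{3}{dimension two}
We first draw the network with diagonal unit steps between points $(j,k)\in\Z^2$ with $j+k$ even. Let $r_i=2i+2$. Place $s_i,t_i$ at $(0,\pm r_i)$ if $n-i$ is even, and at $(\pm r_i,0)$ otherwise. Each of the four arcs of level $i$ uses its own quadrant. Up to a symmetry of the axes and its orientation, its path is
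\[
(0,r_i-2),\ (1,r_i-1),\ (2,r_i-2),\ \dots,\ (r_i,0).
\]
The interior points lie on $|j|+|k|=r_i$ in an open quadrant, so the paths are internally disjoint. Centre the first half at $(-r_n-2,0)$ and the second at $(r_n+2,0)$. Draw the upper and lower bridges as two diagonal segments each, meeting at $(0,\pm(2r_n+2))$. Every step becomes an arc.

Now stretch the grid by sending $(j,k)$ to
\[
\big(2j+2T\operatorname{sgn}(j),\ \ 2k+2T\operatorname{sgn}(k)\mathbf 1_{|k|>r_n}\big),
\]
and let $y_e$ be the midpoint of the step $e$. It is the centre of a rectangular cell. The grid points nearest to it are the four corners of this cell, and only two of them have $j+k$ even. Hence the targets are distinct, and the sources nearest to $y_e$ are exactly $x_e$ and $x_e'$. So the plans $\gamma^f$ are exactly the minimizers of $\int\|x-y\|^2\dd\gamma$. On $P$, this integral is a constant minus $2G$, which proves (a). Every step has $\bar x_e\ne\bar x_e'$, so \eqref{eq:control} gives (b).

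To find the coefficient of $T^2$ in \eqref{eq:moment}, replace each point by its coefficient of $T$. The two halves collapse to $(\pm2,0)$, and the bridges become the boundary of $[-2,2]^2$, carrying the flow $v$ counterclockwise. The coefficient is thus $vJ$ with $J_{12}=-\oint x_2\dd x_1=16$. This proves (c).
\end{proof}

\subsection{Anchors}

We will add six distant atoms to both measures. Let $Z$ take the values $(3,3)$, $(-3,1)$, $(1,-3)$ with probabilities $\frac14,\frac38,\frac38$. It is centred, with covariance $6I_2$. For $d=3$, let
\[
\rho=\tfrac13\,\mathrm{Law}(Z,6)+\tfrac23\,\mathrm{Law}(2Z,-3),
\]
and for $d=2$, delete the last coordinate. Then $\rho$ is centred, has covariance $18I_d$, and is invariant under the map $S$ that exchanges the first two coordinates. Its atoms have the distinct first coordinates $3,-3,1,6,-6,2$.

\begin{lemma}\label{lem:anchor}
There is an absolute constant $\delta>0$ with the following property. For either loss and all finitely supported $\alpha,\beta\in\mathcal P([-\delta,\delta])$, the increasing plan is the unique GW-optimal plan between $\frac12\alpha+\frac12\rho_E$ and $\frac12\beta+\frac12\rho_E$.
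\end{lemma}

\begin{proof}
Otherwise, there are $\alpha_j,\beta_j$ supported in $I_j=[-1/j,1/j]$ and optimal plans $\gamma_j$ that are not increasing. We call $I_j$ and the six atoms of $\rho_E$ the \emph{sites}. A plan that stays within the sites has cost $o(1)$. Along a subsequence, $\gamma_j$ thus converges to a coupling of $\bar\rho=\frac12\delta_0+\frac12\rho_E$ with itself, of cost zero. For either loss, such a coupling is carried by an isometry of the line. This isometry fixes the mean $0$. It is not $x\mapsto-x$, because $1$ is an atom of $\bar\rho$ and $-1$ is not. The limit is therefore the identity coupling.

By first-order optimality, $\gamma_j$ solves the linear transport problem with cost
\[
k_j(x,y)=\int L(x,x',y,y')\dd\gamma_j(x',y').
\]
The coefficients of these polynomials converge. Since $\bar\rho$ has variance $9$, the limit is $9(x-y)^2$ for $L_{\rm ip}$, and $(x^2-y^2)^2+36(x-y)^2$ for $L_{\rm sq}$. For large $j$, we thus have $k_j\ge8$ between different sites, $k_j\le1$ within a site, and $\partial_x\partial_yk_j<0$ on $I_j^2$.

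Consider the part of $\gamma_j$ that joins different sites. Its two marginals give the same mass to each site, so they can be coupled within the sites instead. By optimality, this part is zero. On $I_j^2$, exchanging the destinations of two crossing pairs strictly lowers the cost. Hence $\gamma_j$ is increasing, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

\begin{proof}
We construct $\mu$ and take $\nu=S_\#\mu$. Changing the sign of the second coordinate of $\nu$ then turns $S$ into a quarter turn, and affects neither the projection nor the costs.

Apply Lemma~\ref{lem:layout}. By (c), we can choose $T=2^{\rm poly}$ so that
\begin{equation}\label{eq:dominant}
\left|\frac{\|M(\gamma^f)-M(\gamma^0)\|_F^2}{T^4\|J\|_F^2}-v^2\right|\le\frac1{20}\qquad\text{on }\cC.
\end{equation}
Let $m$ be the total mass of $X$, and let $\mu_0,\nu_0$ be the normalized measures on $X,Y$. Fix an integer $D=2^{\rm poly}$ such that all their atoms have norm less than $D-1$. In Part 3, we will move these atoms by less than $1$, keeping their first coordinates. Part 1 applies both before and after this move.

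\proofpart{1}{an isometric pair}
Let $\tau_1=(3D,9D)$, $\tau_2=(3D,6D)$ and $\tau_3=(9D,6D)$, with third coordinate zero if $d=3$. Let $\mu_1$ and $\nu_1$ be the translates of $\mu_0$ by $\tau_1$ and of $\nu_0$ by $\tau_2$. Let $\rho_R$ be the dilation of $\rho$ by an integer $R>10D\max(1,1/\delta)$. We set
\[
\lambda=\tfrac13\big(\mu_1+S_\#\nu_1+\delta_{\tau_3}\big),\qquad \mu=\tfrac12\lambda+\tfrac12\rho_R,
\]
so that
\[
S_\#\lambda=\tfrac13\big(\nu_1+\delta_{S\tau_3}+S_\#\mu_1\big),\qquad \nu=\tfrac12S_\#\lambda+\tfrac12\rho_R.
\]
In both $\lambda$ and $S_\#\lambda$, the three terms have first coordinates within $D$ of $3D$, $6D$ and $9D$, in the order written.

By Lemma~\ref{lem:anchor} and scaling, the increasing plan is the unique optimal plan between $\mu_E$ and $\nu_F$. Each of its lifts sends every anchor to itself and matches the three terms in order. The second and third matches involve a Dirac mass, so they are forced. The lifts therefore correspond bijectively to the elements $\gamma\in P$.

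Let $\mathcal F(\gamma)$ be the cost of this lift, and let $\hat\gamma\in\Pi(\lambda,S_\#\lambda)$ be its normalized part outside the anchors. The loss between two anchors vanishes, so
\[
4\mathcal F(\gamma)=\cE(\hat\gamma)+2\iint L(x,z,y,z)\dd\rho_R(z)\dd\hat\gamma(x,y).
\]
The inner integral is $18R^2\|x-y\|^2$ for $L_{\rm ip}$, and $72R^2\|x-y\|^2+(\|x\|^2-\|y\|^2)^2$ for $L_{\rm sq}$. The marginals and the projection of $\gamma$ are fixed. Up to additive constants, we thus have
\[
\int\|x-y\|^2\dd\hat\gamma=-\frac{2}{3m}G(\gamma),\qquad M(\hat\gamma)=\frac1{3m}M(\gamma).
\]
With \eqref{eq:concave}, this gives
\begin{equation}\label{eq:split}
4\mathcal F(\gamma)=C-H\,G(\gamma)+\Psi(\gamma),\qquad
\Psi(\gamma)=A'(\gamma)-\kappa'\|M(\gamma)-M(\gamma^0)\|_F^2 .
\end{equation}
Here $H=24R^2/m$ for $L_{\rm ip}$ and $H=96R^2/m$ for $L_{\rm sq}$, while $\kappa'=\kappa/(3m)^2$. The constant $C$ and the affine function $A'$ are explicit, and $\Psi$ does not depend on $R$.

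\proofpart{2}{the linear term}
From now on, $G$ and $\Psi$ refer to the unmoved atoms. Let $\Lambda=\kappa'T^4\|J\|_F^2/2$. By (b), we can choose the vectors $p_y$ so that $A'(\gamma^f)-\sum\langle\bar x,p_y\rangle\gamma^f(x,y)=C_1+\Lambda\ell(f)$ for an explicit constant $C_1$. Put
\[
\Psi_p(\gamma)=\Psi(\gamma)-\sum_{x,y}\langle\bar x,p_y\rangle\gamma(x,y).
\]
By \eqref{eq:dominant},
\begin{equation}\label{eq:face}
\big|\Psi_p(\gamma^f)-C_1-\Lambda\Phi(f)\big|\le\Lambda/10\qquad\text{on }\cC.
\end{equation}
All these data have polynomial length and are independent of $R$.

\proofpart{3}{the gap}
Replace each $\bar y$ by $\bar y+p_y/H$. Then change the second coordinates by rational amounts of polynomial length and size at most $H^{-2}$, so that they are distinct within $X$ and within $Y$. Apply \eqref{eq:split} to the moved atoms. Since $G$ and $\Psi$ are polynomials of degree at most four in the atoms, we get
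\[
\big|4\mathcal F(\gamma)-C_2+H\,G(\gamma)-\Psi_p(\gamma)\big|\le 2^{\rm poly}/H\qquad\text{on }P,
\]
where $C_2$ is explicit and the numerator on the right is independent of $R$. Choose $R=2^{\rm poly}$ large enough that the moves are smaller than $1$, this error is at most $\Lambda/10$, and $H>2\max_P|\Psi_p|$.

The function $-HG+\Psi_p$ is concave, so it is minimized at a vertex of $P$. Since the increasing plan is unique, $P$ consists of all plans supported above its support. So $P$ is a face of a transportation polytope with integer marginals, and $G$ takes integer values at its vertices. By the choice of $H$, a minimizing vertex must maximize $G$. By (a), it is one of the plans $\gamma^f$. Together with \eqref{eq:face}, this gives
\[
\Big|4\,GW_{E,F}(\mu,\nu)-C_3-\Lambda\min_\cC\Phi\Big|\le\Lambda/5,\qquad C_3=C_1+C_2-H\,G(\gamma^0).
\]
By Lemma~\ref{lem:flow}, the \textsc{Partition} instance has a solution if and only if $4\,GW_{E,F}(\mu,\nu)\le C_3+\Lambda/2$. The whole reduction takes polynomial time.

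Finally, let $d=3$. The fibres of $S_\#\mu_1$ and $S_\#\nu_1$ are singletons, because we made the second coordinates distinct. Hence the fibres of $\mu$ have at most two atoms, and those of $\nu$ at most three. Since $N=O(n)$, the bound under ETH follows.
\end{proof}

\section{Algorithms}\label{app:algo}

A \emph{block} is a pair of fibres charged by the monotone plan $\gamma^*$. The blocks are the edges of a forest on the fibres, and the lifts are the plans supported on the blocks. By \eqref{eq:tangent}, it suffices to compute a list of lifts that contains a minimizer of $\cE_\theta$ for every $\theta$. We use the standard fact that $h\ge2$ linear forms on $\R^{pq+1}$ take $h^{O(pq)}$ sign patterns, and that the corresponding \emph{cells} can be listed in time $h^{O(pq)}$.

\subsection{Proof of Proposition~\ref{prop:poly}}

\begin{proof}
We use the edge-direction method of \citet{onn}. Join an atom of $\mu$ to an atom of $\nu$ when their fibres form a block. If $\gamma^*$ is one-to-one, every simple cycle of this graph stays in one block. If the fibres of $\mu$ are singletons, a simple cycle projects to a closed walk in the forest that visits each fibre of $\mu$ at most once. The walk leaves such a fibre by the edge through which it came, so it meets only one fibre of $\nu$.

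In both cases, simple cycles have length at most $2r$, and there are at most $N^{O(r)}$ of them. A lift minimizes $\cE_\theta$ exactly when no feasible exchange along a simple cycle lowers $\cE_\theta$. The rate of change along a cycle is a linear form in $\theta$. The set of minimizers is thus constant on each cell of these forms, and one linear program per cell gives the list.
\end{proof}

\subsection{Proof of Theorem~\ref{th:qp}}

\begin{proof}
\proofpart{1}{a chain of scalar variables}
Add atoms of mass zero so that every fibre has a first and a second atom. Number the blocks $1,\dots,k$ along the line, where $k\le N$, and let $m_j$ be their masses. Each fibre meets an interval of blocks, and consecutive blocks share at most one fibre. If blocks $j$ and $j+1$ share a fibre, let $z_j\in[0,1]$ be the mass of its first atom carried by blocks $1,\dots,j$. Otherwise set $z_j=0$. Set also $z_0=z_k=0$.

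On block $j$, a lift is a matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}h_j&\alpha_j-h_j\\ \beta_j-h_j&m_j-\alpha_j-\beta_j+h_j\end{pmatrix}
\quad\text{with nonnegative entries.}
\end{equation}
Here $\alpha_j=\alpha_j^+-\alpha_j^-$. The term $\alpha_j^+$ is $z_j$ if the source fibre continues in block $j+1$, and is the mass of its first atom otherwise. The term $\alpha_j^-$ is $z_{j-1}$ if this fibre meets block $j-1$, and is zero otherwise. The same description holds for $\beta_j$ and the target fibre. Each of $z_{j-1},z_j$ thus occurs in at most one of $\alpha_j,\beta_j$. Conversely, every $u=(z,h)$ that satisfies these constraints defines a lift, because the marginals telescope.

For an interval $I=\{i,\dots,l\}$ of blocks, let $P_I$ be the polytope in the variables $z_{i-1},\dots,z_l$ and $h_i,\dots,h_l$ defined by the constraints on these $z_j$ and by \eqref{eq:block} for $j\in I$. The \emph{boundary} of a point of $P_I$ is $(z_{i-1},z_l)$. We pad its other coordinates with zeros.

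Let $\cE_\theta'$ be the linear part of $\cE_\theta$ as a function of $u$. To break ties, we define the \emph{price} of $u$ as the vector $(\cE'_\theta(u),u)$, ordered lexicographically. This order is compatible with sums and positive multiples. A point of $P_I$ is \emph{$\theta$-optimal} if it has the least price among the points with its boundary. There is exactly one such point for each feasible boundary.

\proofpart{2}{for fixed $\theta$, only $O(N^4)$ vertices of $P_I$ are $\theta$-optimal}
Given $z$, the variable $h_j$ ranges between $\max(0,\alpha_j+\beta_j-m_j)$ and $\min(\alpha_j,\beta_j)$. This range is nonempty exactly when $\alpha_j,\beta_j\in[0,m_j]$. All $\theta$-optimal points choose the same end of the range, according to the sign of the coefficient of $h_j$ in the price. After eliminating $h_j$, the price is convex in $z$. Block $j$ contributes a single kink, along either $\alpha_j+\beta_j=m_j$ or $\alpha_j=\beta_j$.

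If one of $\alpha_j,\beta_j$ involves both $z_{j-1}$ and $z_j$, then it equals $z_j-z_{j-1}$ and the other is constant. Otherwise, only the kink can involve both variables. In all cases, block $j$ links them through just one of the expressions $z_j\pm z_{j-1}$. Changing the signs of the variables from left to right, we can write the price as
\begin{equation}\label{eq:chain}
\sum_j\phi_j(z_j)+\sum_j\psi_j(z_j-z_{j-1}).
\end{equation}
The functions $\phi_j,\psi_j$ are defined on intervals, are convex for the lexicographic order, and have $O(1)$ affine pieces. The active constraints at a $\theta$-optimal point are determined by comparing each $z_j$, and each increment $z_j-z_{j-1}$, with $O(1)$ fixed thresholds.

Let $z,z'$ come from two $\theta$-optimal points, and let $\Delta=z-z'$. Suppose that $\Delta$ is constant on an interval $Q$ of non-boundary indices, and strictly smaller at both neighbours of $Q$. We claim that $\Delta\le0$ on $Q$. If not, consider $z-\eta\mathbf 1_Q$ and $z'+\eta\mathbf 1_Q$ for small $\eta>0$. In each affected term of \eqref{eq:chain}, the two arguments move towards each other by the same amount. Both new points are thus feasible, and by convexity the sum of the prices does not increase. Since the boundaries are unchanged, this contradicts uniqueness. Symmetrically, $\Delta\ge0$ on any such interval that is strictly lower than both neighbours.

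It follows that $\Delta$ has no subsequence with strict signs $(-,+,-)$ or $(+,-,+)$. The same is true of its increments. Indeed, a descent between two ascents belongs to a maximal nonincreasing run with an ascent at each end. The top of this run is at most $0$ and its bottom is at least $0$, which is absurd. The other pattern is symmetric.

Consider the $O(N)$ tests of the form $z_j>\tau$ or $z_j\ge\tau$ given by the thresholds, sorted by $j$. On any three of them, the outcomes $(1,0,1)$ and $(0,1,0)$ cannot both occur among $\theta$-optimal points. No three tests are therefore shattered, and the lemma of \citet{sauer} bounds the number of outcome vectors by $O(N^2)$. The same bound holds for the tests on increments. A vertex is determined by its active constraints, so there are $O(N^4)$ $\theta$-optimal vertices.

\proofpart{3}{merging intervals}
We merge neighbouring intervals in $O(\log N)$ rounds and refine the space of parameters at each round, as in the parametric bounds of \citet{gusfield} and \citet{mulmuley}. We maintain a partition of $\R^{pq+1}$ into cells. For each cell and each current interval $I$, we store the list $V_I$ of $\theta$-optimal vertices of $P_I$, which is the same for all $\theta$ in the cell.

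Every $\theta$-optimal point lies in the convex hull of the $\theta$-optimal vertices. To see this, write it as a convex combination of vertices with positive weights. If one of them could be improved without changing its boundary, so could the point.

Fix a cell, and let $I$ be the union of two neighbouring intervals $I'$ and $I''$, which share one variable $z_j$. A $\theta$-optimal point of $P_I$ restricts to $\theta$-optimal points of $P_{I'}$ and $P_{I''}$. It thus belongs to the section of $\operatorname{conv}(V_{I'}\times V_{I''})$ by the hyperplane on which the two copies of $z_j$ agree. This section is contained in $P_I$. Every $\theta$-optimal vertex of $P_I$ is therefore a vertex of the section. So it is either a point of $V_{I'}\times V_{I''}$, or the point where a segment between two such points crosses the hyperplane. By Part 2, this leaves $N^{O(1)}$ candidates. Let $W_I$ consist of those which are vertices of $P_I$. To start the process, when $I$ is a single block, we take for $W_I$ all the $O(1)$ vertices of $P_I$.

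The hull $\operatorname{conv}W_I$ contains every $\theta$-optimal point. Hence $u\in W_I$ is $\theta$-optimal if and only if no point of this hull has the same boundary and a lower price. This is a linear program in the convex weights with three equality constraints. Its basic solutions use at most three points of $W_I$, so there are $N^{O(1)}$ of them. Comparing one of them with $u$ requires the sign of a linear form in $\theta$, followed by a tie-break independent of $\theta$.

We refine the cell by these $N^{O(1)}$ forms, for all the intervals of the round at once. This creates $N^{O(pq)}$ subcells and determines every new list on each of them. By Part 2, the new lists again have size $O(N^4)$. Their entries have polynomial length, since they are vertices of the polytopes $P_I$.

After the last round, there are $N^{O(pq\log N)}$ cells. The only boundary of the full interval is $(0,0)$, so each cell provides a lift that minimizes $\cE_\theta$ for all $\theta$ in the cell. By \eqref{eq:tangent}, the best of these lifts is optimal.
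\end{proof}

\section{Proof of Proposition~\ref{prop:path}}\label{app:path}

\begin{proof}
Take all $a_i=0$, and use the planar construction of Lemma~\ref{lem:layout} with $T=1$. For every $t>0$, the sources nearest to $y_e$ for the cost $c_t$ are $x_e$ and $x_e'$. So the $c_t$-optimal plans are the $\gamma^f$.

Move each $y_e$ by $\epsilon p_e$, with $p_e\in\R^2$. Up to a constant, the cost of $\gamma^f$ changes by
\[
-2\epsilon\sum_ef_e\big[(x_e-x_e')_1\,p_{e,1}+t\,(x_e-x_e')_2\,p_{e,2}\big].
\]
Both coordinates of $x_e-x_e'$ are nonzero. With $v_t=4U(t-\frac12)$, we can therefore choose the $p_e$, independently of $t$, so that this change equals
\[
\epsilon\,(\ell-4v_tv)=\epsilon\big(\Phi+2(v-v_t)^2-2v_t^2\big)
\]
up to a constant. Consider the $2^n$ values of $t\in[\frac14,\frac34]$ for which $v_t$ is one of the distinct sums $\sum\varepsilon_ib_i$. For small $\epsilon$, every optimal vertex at these values is still supported on tight pairs, and hence so is every optimal plan. By Lemma~\ref{lem:flow}, such a plan has $v=v_t$. No plan is thus optimal at two of these values.

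The problem $\mathcal{HW}_t$ maximizes the convex function $M_{11}^2+tM_{22}^2$. Normalize both measures and translate them by $(R,R)$. In terms of the original $M$, this function becomes a constant plus $2R^2(M_{11}+tM_{22})+O(R)$. For large $R$ and each of the $2^n$ values of $t$, every optimal vertex therefore maximizes $M_{11}+tM_{22}$, which means that it is $c_t$-optimal. Every $\mathcal{HW}_t$-optimal plan is a convex combination of optimal vertices, and the claim follows.
\end{proof}

\end{document}
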